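# Optimal Gradient-Free Proximal Stochastic Methods for Nonconvex Composite Optimization with Losses of Any Smoothness Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free proximal methods minimize an average of $n$ black-box nonconvex losses on $\mathbb R^d$ plus a convex regularizer. To reach an $\varepsilon$-stationary point, the methods of Huang et al. (2019) use $O(n^{2/3}d^2\varepsilon^{-2})$ function values, and later methods use $O(n^{1/2}d\,\varepsilon^{-2})$. These bounds do not improve when the losses have further Lipschitz derivatives, as the sigmoid loss does. We propose ZO-ProxTaylor, which maintains a polynomial model of each loss and refreshes each order of the model on its own time scale. If the $q$th derivatives are $L_q$-Lipschitz for $1\le q\le p$ and the initial gap is at most $\Delta$, the number of function values is
$$O\Big(\min_{1\le q\le p}\big\{nd^q+n^{1-\frac1{2q}}\,d^{\frac{q+1}2}\,L_q^{1/q}\Delta\,\varepsilon^{-1-\frac1q}\big\}\Big).$$
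For Lipschitz Hessians the leading term is $n^{3/4}d^{3/2}\varepsilon^{-3/2}$. We also prove a matching lower bound for randomized algorithms that use exact function values and a proximal oracle. It has no logarithmic loss, holds for every $n$ and $p$, and needs only polylogarithmic dimension. For $p=2$ and $n\ge d^2$, the leading term is optimal even without a regularizer.

## 1 Introduction

Proximal gradient methods are the standard tool for the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the losses $f_i$ are smooth and nonconvex, and $\psi$ is proper, closed and convex. In black-box learning, a query returns only one number $f_i(x)$. The cost of a method is then the number of queries it needs to make a stationarity measure at most $\varepsilon$ in root mean square.

Huang et al. (2019) brought variance reduction to this setting. Their ZO-ProxSVRG and ZO-ProxSAGA drive the squared gradient mapping to $O(d/T)$ in $T$ iterations, at $O(n^{2/3}d)$ queries per iteration. Ji et al. (2019) lowered the total cost to $O(nd+\sqrt n\,d\,\varepsilon^{-2})$.

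Higher-order smoothness allows a better exponent of $\varepsilon$, but the available methods pay heavily in $n$ or $d$. Lazy Newton methods query every loss at every step. Variance-reduced tensor methods need $p$th derivatives, each of which costs about $d^p$ values. We determine the joint dependence on $n$, $d$ and $\varepsilon$.

**Table 1.** Leading terms of the function query complexity, omitting $L_q$, $\Delta$ and logarithms. A dagger marks a derivative-based method, charged $d^k$ values for each $k$th derivative.

| Reference | Lipschitz derivative | Regularizer | Queries |
|---|---|---|---|
| Huang et al. (2019) | first | convex | $n^{2/3}d^2\varepsilon^{-2}$ |
| Ji et al. (2019) | first | convex | $n^{1/2}d\,\varepsilon^{-2}$ |
| Doikov and Grapiglia (2023), applied to $f$ | second | convex | $n\,d^{3/2}\varepsilon^{-3/2}$ |
| Chayti et al. (2024)† | second | none | $n^{5/6}d^{11/6}\varepsilon^{-3/2}$ |
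| Zhou and Gu (2022)†, Wu et al. (2026)† | $p$th | none | $n^{1-1/(2p)}d^{p}\varepsilon^{-1-1/p}$ |
| **This paper** | second | convex | $n^{3/4}d^{3/2}\varepsilon^{-3/2}$ |
| **This paper** | $p$th | convex | $n^{1-1/(2p)}d^{(p+1)/2}\varepsilon^{-1-1/p}$ |

### Main Contributions

- We propose ZO-ProxTaylor and prove the bound in the abstract (Theorem 1). It saves a factor $d^{(p-1)/2}$ over variance-reduced tensor methods. It uses only ordinary proximal steps and needs no bound on the gradients.
- We prove that the bound is optimal up to a constant depending on $p$ (Theorem 2). This includes the additive terms and the minimum over orders.
- For large $n$ we prove the lower bound with $\psi=0$ (Theorem 3).

The gain requires $p\ge2$. For $p=1$, Theorem 1 recovers the bound of Ji et al. (2019).

## 2 Related Works

Recursive gradient estimators are due to Nguyen et al. (2017) and Fang et al. (2018). The latter also limit the step length, as we do. Taylor control variates appear in Shen et al. (2019) and Zhou and Gu (2022). Wu et al. (2026) proved that $\Theta(n+n^{1-1/(2p)}\varepsilon^{-1-1/p})$ calls are optimal when a call returns all derivatives up to order $p$.

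Reusing a Hessian for $d$ steps was analyzed by Doikov, Chayti and Jaggi (2023). Doikov and Grapiglia (2023, 2026) extended this to finite differences and to the top-order tensor, and Chayti et al. (2024) combined it with variance reduction. Our method builds on these ideas by reusing derivatives at every order and for every loss.

When $\psi=0$, acceleration gives $\tilde O(n\varepsilon^{-3/2}+n^{3/4}\varepsilon^{-7/4})$ component gradients and Hessian–vector products (Agarwal et al., 2017), or $\tilde O(d+d^{1/3}\varepsilon^{-3/2})$ full gradients (Adil et al., 2025). For small $n$ these can be cheaper than our method. Our lower bounds show that this advantage extends neither to general regularizers nor to $n\ge d^2$.

Our hard instance uses the bounded radial map and flat gates of Carmon et al. (2020). Spreading a hidden direction weakly over all components follows Peng, Tang and Jia (2026). Xia and Yuan (2026) proved zeroth-order lower bounds under first-order smoothness, using recursive chains and a separate workspace for the costly directions. The new difficulty here is that the noise hiding those directions must be almost polynomial over long distances.

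## 3 Zeroth-Order Proximal Methods Revisited

The proximal operator and the gradient mapping are
$$\mathrm{Prox}_{\eta\psi}(x)=\arg\min_y\Big\{\psi(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad g_\eta(x)=\frac{x-\mathrm{Prox}_{\eta\psi}(x-\eta\nabla f(x))}\eta .$$
A zeroth-order proximal method replaces $\nabla f$ by an estimate built from differences of function values. We need coordinate estimates of every order. Let $\mathsf D_ah(x)=h(x+\mu\mathbf e_a)-h(x)$, where $\mathbf e_a$ is a standard basis vector, and define the symmetric tensor
$$\big(\hat\nabla^kf_i(x)\big)_{a_1\cdots a_k}=\mu^{-k}\,\mathsf D_{a_1}\cdots\mathsf D_{a_k}f_i(x).$$
All orders up to $k$ together cost at most $(d+1)^k$ queries.

## 4 A Faster Zeroth-Order Proximal Method: ZO-ProxTaylor

Fix an order $q\le p$. The method stores a polynomial $P_i$ of degree at most $q$ for each loss. A *refresh of order $k$ at $z$* is the update
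$$P_i(x)\leftarrow P_i(x)+\sum_{j=1}^k\frac1{j!}\big(\hat\nabla^jf_i(z)-\nabla^jP_i(z)\big)[x-z]^j .$$
It sets $\nabla^jP_i(z)=\hat\nabla^jf_i(z)$ for $1\le j\le k$. The functions $\nabla^jP_i$ with $j>k$ do not change. Write $P=\frac1n\sum_iP_i$ and $\hat h_i=\hat\nabla^1f_i-\nabla P_i$.

With $L_k$ and $\Delta$ as in Assumptions 1 and 2 below, the parameters are
$$\delta=\frac\varepsilon{31},\quad\eta=\frac1{L_1},\quad b=\lceil\sqrt n\rceil,\quad S=\Big\lceil2d^{\frac{q-1}2}\frac\Delta\delta\Big(\frac{L_q}{\sqrt n\,\delta}\Big)^{1/q}\Big\rceil,$$
$$m=\Big\lceil\frac{L_1\Delta}{\delta^2Sb}\Big\rceil,\quad T=Sbm,\quad r=\frac\Delta{\delta T},\quad\ell=\frac\Delta{\delta S}.$$
Set $A_{q+1}=L_q$ and $A_k=2d^{k-1}\ell A_{k+1}$ for $k=q,\dots,1$. Choose $\mu>0$ so that $\sqrt d\,L_1\mu\le\delta/3$ and $kd^{k/2}L_k\mu\le A_k/2$ for all $k\le q$.

**Algorithm 1: ZO-ProxTaylor**

1. Set $t=0$ and $P_i=0$ for all $i$.
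2. For each epoch $s=0,\dots,S-1$:
   - Let $k\le q$ be the largest integer such that $d^{k-1}$ divides $s$. Refresh every $P_i$ to order $k$ at $x_t$. Set $z_0=x_t$ and $\hat u=0$.
   - For $j=0,\dots,b-1$:
     - If $j\ge1$, set $z_j=x_t$, draw a batch $\mathcal I$ of $b$ independent uniform indices, and add $\frac1b\sum_{i\in\mathcal I}\big(\hat h_i(z_j)-\hat h_i(z_{j-1})\big)$ to $\hat u$.
     - Repeat $m$ times, increasing $t$ by one each time:
       $$\hat v_t=\nabla P(x_t)+\hat u,\qquad\bar x_t=\mathrm{Prox}_{\eta\psi}(x_t-\eta\hat v_t),\qquad\hat g_t=(x_t-\bar x_t)/\eta,$$
       $$x_{t+1}=x_t+\min\{1,\,r/\|\bar x_t-x_t\|\}\,(\bar x_t-x_t).$$
3. Output $\bar x_{\hat t}$, where $\hat t$ is uniform on $\{t<T:\|\hat g_t\|\le\frac2T\sum_{t'<T}\|\hat g_{t'}\|\}$.

The iterates trace a polygonal path whose length in each epoch is at most $bmr=\ell$.

**Lemma 1.** *At every point $x$ of the path, the current models satisfy $\|\nabla^k(f_i-P_i)(x)\|\le A_k$ for $1\le k\le q$. Within an epoch, $\nabla(f_i-P_i)$ is $A_2$-Lipschitz with respect to arc length.*

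**Remark 1.** A refresh of order $k$ costs $O(nd^k)$ queries and occurs once in $d^{k-1}$ epochs. Every order therefore costs $O(nd)$ queries per epoch.

**Lemma 2.** *For every $t$, $\mathbb E\|\hat v_t-\nabla f(x_t)\|^2\le4\delta^2$.*

## 5 Convergence Analysis

Fix an integer $p\ge1$. Tensor norms are operator norms. The constants $c,C$, and those hidden in $O(\cdot)$, depend only on $p$.

**Assumption 1.** There are $L_1,\dots,L_p>0$ such that $\|\nabla^qf_i(x)-\nabla^qf_i(y)\|\le L_q\|x-y\|$ for all $i,x,y$ and $1\le q\le p$.

**Assumption 2.** $F(x_0)-\inf F\le\Delta$, where $\Delta>0$.

**Definition 1.** A random point $x$ is *$\varepsilon$-stationary* if $\mathbb E\,\mathrm{dist}(0,\nabla f(x)+\partial\psi(x))^2\le\varepsilon^2$.

For $\xi\in\partial\psi(x)$ we have $x=\mathrm{Prox}_{\eta\psi}(x+\eta\xi)$, so nonexpansiveness gives $\|g_\eta(x)\|\le\|\nabla f(x)+\xi\|$. Definition 1 thus implies $\mathbb E\|g_\eta(x)\|^2\le\varepsilon^2$ for every $\eta>0$. This is the criterion of Huang et al. (2019), whose $\epsilon$ is our $\varepsilon^2$.

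Define
$$K_q=d^{\frac{q-1}2}\frac\Delta\varepsilon\Big(\frac{L_q}{\sqrt n\,\varepsilon}\Big)^{1/q},\qquad K_*=\min_{1\le q\le p}\{d^{q-1}+K_q\}.$$
The bound in the abstract is $O(ndK_*)$.

### 5.1 Convergence Analysis of ZO-ProxTaylor

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 of order $q\le p$ returns an $\varepsilon$-stationary point. On every run it makes*
$$O\Big(nd^q+n^{1-\frac1{2q}}d^{\frac{q+1}2}L_q^{1/q}\Delta\,\varepsilon^{-1-\frac1q}\Big)$$
*function queries. For the best $q$ it makes $O(ndK_*)$ queries and $O(\sqrt n+L_1\Delta/\varepsilon^2)$ proximal steps.*

**Remark 2.** In terms of the query budget $Q$, the squared gradient mapping decays as $Q^{-2q/(q+1)}$. The rate of Huang et al. (2019) and Ji et al. (2019) is $Q^{-1}$.

### 5.2 Matching Lower Bounds

We allow any randomized algorithm, with unrestricted query points and output. It accesses $\psi$ through an oracle for values, subgradients and proximal points with any step size. Assume
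$$d\ge C\log^2\big(2n+L_1\Delta/\varepsilon^2\big),\qquad L_q^2\le L_{q-1}L_{q+1}\quad(1<q<p),\tag{2}$$
with $C$ sufficiently large.

**Theorem 2.** *Assume (2). Suppose an algorithm makes at most $c\,ndK_*$ function queries and at most $e^{\sqrt d}$ calls to the oracle for $\psi$. Then there is an instance satisfying Assumptions 1 and 2 on which its output $x$ has $\mathrm{dist}(0,\nabla f(x)+\partial\psi(x))>2\varepsilon$ with probability at least $3/4$. In particular, the output is not $\varepsilon$-stationary.*

**Remark 3.** The second condition in (2) is vacuous for $p\le2$ and loses no generality otherwise. By the Landau–Kolmogorov inequality applied along lines, Assumption 1 implies the same assumption for the greatest log-convex minorant of $(L_q)$, up to a constant factor. Theorems 1 and 2 then match for that minorant.

**Theorem 3.** *Assume (2), $p\ge2$, $n\ge d^{(p-1)(3p-4)}$ and $K_*\ge Cd^{p-1}$. Then Theorem 2 holds with $\psi=0$. For $p=2$ the condition on $n$ is $n\ge d^2$.*

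**Remark 4.** Both proofs also allow a query to return any single partial derivative of $f_i$. Wu et al. (2026) record a reported bound of $n+\tilde O(n^{1/2}\varepsilon^{-3/2})$ second-order calls, due to Pasechnyuk-Vilensky et al. (2026). We omit it from Table 1 because Theorem 3 with $n=d^3$ excludes such a bound if its prefactor depends only on $L_1$, $L_2$ and $\Delta$.

The proofs are given in the supplementary material.

## 6 Application to Black-Box Binary Classification

Huang et al. (2019) minimize the sigmoid loss $f_i(x)=1/(1+\exp(l_ia_i^\top x))$, with $l_i=\pm1$, plus an elastic-net penalty. Every derivative of the sigmoid is bounded. Hence Assumption 1 holds for every $p$, with $L_q=O(\max_i\|a_i\|^{q+1})$, and Theorem 1 gives the accuracy dependence $\varepsilon^{-1-1/q}$ for any fixed $q$. Up to constants, order two improves on the bound of Ji et al. (2019) once
$$\varepsilon<\frac{L_1^2}{L_2\,d\sqrt n}\qquad\text{and}\qquad\varepsilon^2<\frac{L_1\Delta}{d\sqrt n}.$$
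We report no numerical experiments.

## 7 Conclusions

We determined the function query complexity of problem (1), up to constants, at every order of smoothness in the range (2). The method needs $O(nd^q)$ memory and exact function values. For small $n$, the lower bound uses a regularizer that is known only through its oracle. The optimal complexity for small $n$ and a specific regularizer, such as the $\ell_1$ norm, is not settled here.

## References

- Adil, D.; Bullins, B.; Sidford, A.; and Zhang, C. 2025. Balancing gradient and Hessian queries in non-convex optimization.
- Agarwal, N.; Allen-Zhu, Z.; Bullins, B.; Hazan, E.; and Ma, T. 2017. Finding approximate local minima faster than gradient descent. *STOC*.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chayti, E. M.; Jaggi, M.; and Doikov, N. 2024. Unified convergence theory of stochastic and variance-reduced cubic Newton methods. *TMLR*.
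- Doikov, N.; Chayti, E. M.; and Jaggi, M. 2023. Second-order optimization with lazy Hessians. *ICML*.
- Doikov, N., and Grapiglia, G. N. 2023. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians.
- Doikov, N., and Grapiglia, G. N. 2026. On the complexity of lower-order implementations of higher-order methods. *Mathematical Programming*.
- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Huang, F.; Gu, B.; Huo, Z.; Chen, S.; and Huang, H. 2019. Faster gradient-free proximal stochastic methods for nonconvex nonsmooth optimization. *AAAI*.
- Ji, K.; Wang, Z.; Zhou, Y.; and Liang, Y. 2019. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. arXiv:1910.12166.
- Nguyen, L.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
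- Pasechnyuk-Vilensky, D.; Kamzolov, D.; and Takáč, M. 2026. Cubic regularized Newton method with variance reduction for finite-sum non-convex problems. arXiv:2510.08714v2.
- Peng, Y.; Tang, Z.; and Jia, W. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Shen, Z.; Zhou, P.; Fang, C.; and Ribeiro, A. 2019. A stochastic trust region method for non-convex minimization. arXiv:1903.01540.
- Wu, W., et al. 2026. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.
- Xia, Y., and Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhou, D., and Gu, Q. 2022. Dimension-free complexity bounds for high-order nonconvex finite-sum optimization. *ICML*.

## Supplementary Materials

We begin with the accuracy of the difference estimates.

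**Lemma 3.** *For $k\le p$, $\|\hat\nabla^kf_i(x)-\nabla^kf_i(x)\|\le kd^{k/2}L_k\mu$.*

*Proof.* The entry with indices $a_1,\dots,a_k$ is the average of $\partial_{a_1}\cdots\partial_{a_k}f_i(x+\mu\sum_l\theta_l\mathbf e_{a_l})$ over $\theta\in[0,1]^k$. Its error is at most $kL_k\mu$. There are $d^k$ entries, and the Frobenius norm dominates the operator norm. ∎

### A. Convergence Analysis of ZO-ProxTaylor

*Proof of Lemma 1.* We use downward induction on $k$. A refresh of order at least $k$ occurs every $d^{k-1}$ epochs. Just after it, the error of order $k$ is at most $A_k/2$ by Lemma 3.

Until the next such refresh, $\nabla^k(f_i-P_i)$ is a fixed function, and it is $A_{k+1}$-Lipschitz along the path. For $k=q$ this holds because $\nabla^qP_i$ is constant. For $k<q$ it follows from the induction hypothesis. The error therefore stays below $A_k/2+d^{k-1}\ell A_{k+1}=A_k$. The Lipschitz statement for $k=1$ is the second claim. ∎

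*Proof of Lemma 2.* Let $\zeta=\sqrt d\,L_1\mu$ and $\hat h=\frac1n\sum_i\hat h_i$, and fix an epoch. We have $\hat h(z_0)=0$. Any $m$ consecutive steps have total length at most $\ell/b$, so Lemmas 1 and 3 give
$$\|\hat h_i(z_j)-\hat h_i(z_{j-1})\|\le A_2\ell/b+2\zeta .$$
As $j$ increases, $\hat u-\hat h(z_j)$ is a martingale started at zero. It has fewer than $b$ increments, each with second moment at most $(A_2\ell/b+2\zeta)^2/b$.

For the $m$ steps that follow $z_j$, we also have $\|\hat h(z_j)-\nabla(f-P)(x_t)\|\le\zeta+A_2\ell/b$. Hence
$$\big(\mathbb E\|\hat v_t-\nabla f(x_t)\|^2\big)^{1/2}\le2A_2\ell/b+3\zeta\le A_1/b+\delta .$$
The choice of $S$ gives $A_1=(2\ell)^qd^{q(q-1)/2}L_q\le\sqrt n\,\delta$, which proves the claim. ∎

*Proof of Theorem 1.* Put $\mathcal E_t=\|\hat v_t-\nabla f(x_t)\|$ and $\sigma_t=\|x_{t+1}-x_t\|=\min\{r,\eta\|\hat g_t\|\}$. Since $\hat g_t-\hat v_t\in\partial\psi(\bar x_t)$, convexity of $\psi$ gives
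$$\psi(x_{t+1})-\psi(x_t)\le\langle\hat g_t-\hat v_t,\,x_{t+1}-x_t\rangle .$$
Adding the descent inequality for $f$ yields
$$F(x_{t+1})-F(x_t)\le-\sigma_t\|\hat g_t\|+\sigma_t\mathcal E_t+\tfrac{L_1}2\sigma_t^2\le-\tfrac12\sigma_t\|\hat g_t\|+r\mathcal E_t .$$
Because $T\ge L_1\Delta/\delta^2$, we have $r\le\eta\delta$. So either $\sigma_t=r$ or $\|\hat g_t\|\le\delta$, and in both cases $\sigma_t\|\hat g_t\|\ge r(\|\hat g_t\|-\delta)$. Summing over $t$ and using $rT=\Delta/\delta$ gives
$$\frac1T\sum_t\|\hat g_t\|\le3\delta+2\bar{\mathcal E},\qquad\bar{\mathcal E}:=\frac1T\sum_t\mathcal E_t .$$

The vector $\nabla f(\bar x_t)+\hat g_t-\hat v_t$ lies in $\nabla f(\bar x_t)+\partial\psi(\bar x_t)$ and has norm at most $2\|\hat g_t\|+\mathcal E_t$. At $t=\hat t$ this is at most $12\delta+8\bar{\mathcal E}+\mathcal E_{\hat t}$. The output set has at least $T/2$ elements, so Lemma 2 gives $\mathbb E\mathcal E_{\hat t}^2\le8\delta^2$. The root mean square of the bound is therefore at most $(12+16+\sqrt8)\delta<\varepsilon$.

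The number of queries is at most
$$\sum_{k=1}^q\Big(1+\frac S{d^{k-1}}\Big)n(d+1)^k+2Sb^2(d+1)=O(nd^q+ndS),$$
and $S=O(1+K_q)$. Finally, $T\le L_1\Delta/\delta^2+Sb$. For the best $q$ we have $K_q\le K_*\le1+K_1$, which bounds the number of proximal steps. ∎

### B. The Hard Instance

**Notations.** Auxiliary symbols from Section 4 and Part A are redefined below. Fix the following $C^\infty$ functions.

- $\alpha,\beta:\mathbb R\to[0,1]$ are nondecreasing. They rise from $0$ to $1$ on $[0.10,0.15]$ and $[0.20,0.25]$, respectively.
- $\theta$ vanishes on $(-\infty,0.05]$, satisfies $0\le\theta'\le1$, and has $\theta'=1$ on $[0.10,\infty)$.
- $\chi(w)$ is a nonincreasing function of $\|w\|^2$. It equals $1$ for $\|w\|\le3$ and $0$ for $\|w\|\ge4$.
- $\Pi(w)$ is a convex nondecreasing function of $\|w\|^2$. It equals $0$ for $\|w\|\le2$ and $\|w\|^2-5$ for $\|w\|\ge3$.
- $\varrho(w)=w/\sqrt{1+\|w\|^2}$, with Jacobian $\varrho'$.

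Derivatives of any fixed positive order are bounded independently of the dimension. For $\Pi$ this holds from order two on.

**Parameters.** Let $D$ be the largest power of two not exceeding $d/(2p+4)$. The construction takes $K=2^J$ with $2\le K\le K_*$, an integer $1\le k\le p$, and a real number $R$ such that
$$D^{k-1}\le\min\{R,K\}\le D^k.\tag{3}$$
Let $m$ be the largest power of two not exceeding $\min\{R,K\}$. Then either $m=K$ or $m>R/2$. Put
$$s_0=1,\qquad s_j=D^{j-1}\ (1\le j\le k),\qquad s_{k+1}=m,\qquad a_h=(3/2)^h,\qquad\kappa_q=R^{k-q}D^{-k(k-1)/2}.$$
A large constant $B$ and a small constant $\tau\le1$, depending only on $p$, are fixed in Lemmas 4 and 6.

The variable $x$ contains blocks $y_0,\dots,y_{k+1}\in\mathbb R^D$ and blocks $\xi_h,\xi_h'\in\mathbb R^{D'}$ for $1\le h\le J$, where $D'=\lfloor d/(4J)\rfloor$. Any remaining coordinates are unused. Write $w_j=y_j/s_j$.

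**Addresses.** Number the leaves of a complete binary tree of height $J$ by $t=0,\dots,K-1$. Let $\nu(t)=\lfloor t/m\rfloor$. Let $t_1,\dots,t_k$ be the base-$D$ digits of $t\bmod m$, least significant first.

Fix $\frac12$-separated points $o_\nu$, $0\le\nu<K/m$, in the unit ball of $\mathbb R^D$. A volume argument provides $2^D\ge K$ such points. The targets of leaf $t$ are
$$c_j(t)=\mathbf e_{t_j+1}\quad(1\le j\le k),\qquad c_{k+1}(t)=o_{\nu(t)}.$$
The target $c_j$ is constant on every subtree with $s_j$ leaves.

**Random tensors.** Let $U^\nu$ and $Z_i^\nu$ be tensors of order $k+1$ on $\mathbb R^D$, with all entries independent $\mathcal N(0,1/D)$. Put
$$W_i^\nu=U^\nu+\tau\sqrt n\,Z_i^\nu,\qquad\bar W^\nu=\frac1n\sum_iW_i^\nu .$$
The *key* of leaf $t$ is $U_t=U^{\nu(t)}[\,\cdot\,,c_1(t),\dots,c_k(t)]\in\mathbb R^D$. Different leaves use disjoint entries of $U=(U^\nu)_\nu$. For a family $W=(W^\nu)_\nu$, define
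$$N_W(x)=\sum_\nu\Gamma_\nu(x)\,W^\nu\big[\chi(y_0/R)w_0,\dots,\chi(y_k/R)w_k\big].$$
Here $\Gamma_\nu=\chi(20(w_{k+1}-o_\nu))$ if $m<K$, and $\Gamma_0\equiv1$ if $m=K$. The $\Gamma_\nu$ have disjoint supports.

Let $\mathcal G$ be the event that all the tensors $U^\nu$, $Z_i^\nu$ and $n^{-1/2}\sum_iZ_i^\nu$ have norm at most $C$, and that $3/4\le\|U_t\|\le2$ for all $t$. A tensor's norm is at most twice its maximum over a product of $\frac1{2p+2}$-nets, and this product has $e^{O(D)}$ points. Gaussian and chi-square tail bounds, together with (2), give
$$\Pr(\mathcal G^c)\le K(n+4)e^{-cD}\le1/20 .$$

**The tree function.** Each internal node $v$ of height $h$ has children $v0,v1$ and two keys $u_v,u_v'$. These are independent uniform unit vectors in $\mathbb R^{D'}$. Put
$$z_v=\langle u_v,\varrho(\xi_h/a_h)\rangle,\qquad z_v'=\langle u_v',\varrho(\xi_h'/a_h)\rangle,\qquad E_v=\beta(z_v).$$
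For a leaf, put $E_t=\chi(12(y_0-U_t))$.

Let $I_h=\{1\le j\le k+1:s_j=2^h\}$. For any node $v$ of height $h$, set
$$\pi_v=\sum_{j\in I_h}\frac{Bs_j}{1+\|w_j-c_j(v)\|^2}.$$
Let $V_0=B|I_0|$ and $V_h=2V_{h-1}+5a_h+B2^h|I_h|$. Define $G_t=\pi_t$ at the leaves, and at internal nodes
$$\begin{aligned}G_v={}&(1-\alpha(z_v'))\big[G_{v0}+a_hE_{v0}(1+z_v')\big]+\alpha(z_v')(V_{h-1}+2a_h)+a_h\theta(z_v')\\&+\beta(z_v')\big[G_{v1}+a_hE_{v1}(1+z_v)\big]+\pi_v .\end{aligned}\tag{4}$$
Let $G=G_{\rm root}$. The unscaled objective is $\Phi=H-G-N_{\bar W}$, where $H$ is the convex function
$$H=\sum_{h=1}^J\Big(\sqrt{a_h^2+\|\xi_h\|^2}+\sqrt{a_h^2+\|\xi_h'\|^2}\Big)+\frac12\|y_0\|^2+BR^{k-1}\sum_{j=0}^{k+1}s_j\Pi(w_j).$$

The blocks $y_1,\dots,y_{k+1}$ act as a counter whose slower digits live on larger scales. At each value of the counter, $N_{\bar W}$ pulls $y_0$ toward a new key. The function $G$ forces an algorithm to find all $K$ of these keys.

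**Lemma 4.** *For $B$ large enough, the following hold.*

1. *$0\le G\le CK$, and $\|\nabla^jG\|\le M$ for $2\le j\le p+1$, where $M$ depends only on $p$. This remains true if any internal keys or leaf gates $E_t$ are replaced by zero.*
2. *On $\mathcal G$, $\|\nabla^{q+1}N_{W_i}\|\le C\sqrt n\,\kappa_q$ for $1\le q\le p$.*
3. *On $\mathcal G$, $\Phi(0)-\inf\Phi\le CK$.*

*Proof.* (1) Induction gives $0\le G_v\le V_h$, and both brackets in (4) lie in $[0,V_{h-1}+2a_h]$. Also $V_h\le(15+B(k+1))2^h$.

Define the weights $\omega_{\rm root}=1$, $\omega_{v0}=\omega_v(1-\alpha(z_v'))$ and $\omega_{v1}=\omega_v\beta(z_v')$. Then $G=\sum_v\omega_vg_v$, where $g_v$ is (4) with $G_{v0}$ and $G_{v1}$ deleted, and $g_t=\pi_t$. Weights of distinct nodes of equal height have disjoint supports, because $1-\alpha$ and $\beta$ do.

Call $\phi$ *$(A,a)$-regular* if $\|\nabla^j\phi\|\le Aa^{-j}$ for $0\le j\le p+1$. By the Leibniz rule, taking a product multiplies the values of $A$ and adds the values of $1/a$. A weight factor from height $h'$ is $(1,ca_{h'})$-regular, and $\sum_{h'>h}1/a_{h'}\le2/a_h$.

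So at height $h$ the weight $\omega_v$ is $(1,ca_h)$-regular, and $\omega_vg_v$ is $(C2^h,ca_h)$-regular. For $j\ge2$ this gives
$$\|\nabla^jG\|\le C\sum_h2^ha_h^{-2}=C\sum_h(8/9)^h .$$
Setting keys or leaf gates to zero changes none of these estimates.

(2) Let $\varsigma(w)=\chi(w)w$. The $\nu$th term of $N_W$ equals
$$R^{k+1}D^{-k(k-1)/2}\,\Gamma_\nu\,W^\nu[\varsigma(y_0/R),\dots,\varsigma(y_k/R)].$$
Each $\Gamma_\nu$ is $(1,cR)$-regular, and $\|W_i^\nu\|\le C\sqrt n$. The claim follows from the disjointness of the supports.

(3) Let $\bar w=\max_{0\le j\le k}\|w_j\|$. On $\mathcal G$ we have $\|\bar W^\nu\|\le C$. Thus, with $C$ independent of $B$,
$$|N_{\bar W}|\le C\min\{\bar w,4R\}^{k+1},\qquad\|\nabla_{y_j}N_{\bar W}\|\le C\min\{\bar w,4R\}^k\quad(0\le j\le k).\tag{5}$$
If $\bar w\le3$, then $|N_{\bar W}|\le C$. Otherwise $H(x)-H(0)\ge\frac49BR^{k-1}\bar w^2\ge|N_{\bar W}|$ for large $B$. Since $H\ge H(0)$ and $N_{\bar W}(0)=0$, part 1 completes the proof. ∎

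**Lemma 5.** *If $\|u\|=1$, $\gamma\ge1$ and $z:=\langle u,\varrho(w)\rangle\le1/4$, then $\|\varrho(w)-\gamma\varrho'(w)u\|>1/8$.*

*Proof.* Write $\varrho=\varrho(w)$ and $\sigma=1-\|\varrho\|^2$. Then $\varrho'(w)=\sqrt\sigma\,(I-\varrho\varrho^\top)$ and $1-z^2\ge\sigma$. The inner product of the given vector with $\varrho-u$ is
$$1-\sigma-z+\gamma\sqrt\sigma\,(1-z^2-z\sigma)\ge\tfrac34-\sigma+\tfrac34\sigma^2\ge\tfrac5{12}.$$
Since $\|\varrho-u\|\le2$, the claim follows. ∎

**Lemma 6.** *For $B$ large and $\tau$ small, on $\mathcal G$, the inequality $\|\nabla\Phi(x)\|\le1/8$ implies $z_{\rm root}(x)>1/4$.*

*Proof.* Call a node *active* if $\omega_v(x)=1$. All other nodes of the same height then have weight zero. The root is active.

*Step 1: descending to a leaf.* Let $v$ be an active internal node of height $h$, and let $w=\xi_h'/a_h$. Then
$$\nabla_{\xi_h'}\Phi=\varrho(w)-\gamma\varrho'(w)u_v',\qquad\gamma=a_h^{-1}\,\partial G_v/\partial z_v' .$$
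The terms of $\gamma$ that contain $\alpha'$ or $\beta'$ are nonnegative, by the bounds on the brackets in (4). Hence $\gamma\ge\theta'(z_v')+(1-\alpha(z_v'))E_{v0}$. In particular, $\gamma\ge1$ if $z_v'\ge0.10$ or $E_{v0}=1$. Lemma 5 leaves two cases:

- $z_v'>1/4$, and $v1$ is active;
- $z_v'<0.10$ and $E_{v0}<1$, and $v0$ is active.

The active nodes therefore form a path from the root to some leaf $t$.

*Step 2: the gate of this leaf is open.* Put $c_0=U_t$ and $c_j=c_j(t)$. For $0\le j\le k+1$,
$$\nabla_{y_j}\Phi=BR^{k-1}\nabla\Pi(w_j)+\gamma_j(w_j-c_j)+\mathbf 1_{j=0}\,w_0-\nabla_{y_j}N_{\bar W},\tag{6}$$
where $\gamma_0\ge0$, and $\gamma_j=2B(1+\|w_j-c_j\|^2)^{-2}$ for $j\ge1$.

Suppose $\bar w>3$, and take $j\le k$ with $\|w_j\|=\bar w$. By (5), the component of (6) along $w_j$ is at least $(2B-C)R^{k-1}\bar w>1$, a contradiction. So $\bar w\le3$. Consequently $\|\nabla N_{\bar W}\|\le C$, and the same argument gives $\|w_{k+1}\|\le3$.

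Convexity gives $\langle\nabla\Pi(w_j),w_j-c_j\rangle\ge0$, because $\|c_j\|\le2$. For $j\ge1$ we now have $\gamma_j\ge2B/289$. Taking the inner product of (6) with $w_j-c_j$ yields $\|w_j-c_j\|\le C/B$.

For large $B$ it follows that $\Gamma_{\nu(t)}=1$. The cutoffs $\chi(y_j/R)$ equal one and have zero gradient, since $s_j\le R$. Hence
$$\|\nabla_{y_0}N_{\bar W}-U_t\|=\big\|\bar W^{\nu(t)}[\,\cdot\,,w_1,\dots,w_k]-U_t\big\|\le C(\tau+1/B)\le1/8 .$$
The inner product of (6) for $j=0$ with $w_0-U_t$ now gives $\|w_0-U_t\|\le1/4$. Thus $E_t=1$.

*Step 3: ascending to the root.* Suppose the active child of an active node $v$ has gate equal to one. By Step 1, this child is $v1$ and $\beta(z_v')=1$.

The variable $z_v$ enters $G$ in two places. The term $a_hE_{v1}(1+z_v)$ contributes $a_h$ to $\partial G/\partial z_v$. The gate $E_v$ in the parent, if there is one, contributes a nonnegative amount. Lemma 5, applied to the block $\xi_h$, gives $z_v>1/4$, so $E_v=1$. Induction up the path proves the claim. ∎

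### C. Query Analysis of the Hard Instance

Let $\psi^0=H-G+\frac M2\|x\|^2$, which is convex by Lemma 4. We consider two kinds of access.

- A *measurement* returns $\langle W_i,X\rangle$, for an index $i$ and an array $X$ chosen by the algorithm. Every value or partial derivative of $N_{W_i}$ has this form.
- A *local call* returns the value and derivatives of $G$ at a point, or a proximal point of $\psi^0$.

**Lemma 7.** *Suppose an algorithm makes at most $Q\le\tau^2nDK/160$ measurements and at most $Q+e^{\sqrt d}$ local calls. With probability at least $3/4$, the event $\mathcal G$ holds and the output satisfies $z_{\rm root}<0.05$.*

*Proof.* *Step 1: truncation.* In *state* $t$, the following keys are disclosed:

- the leaf keys $U_0,\dots,U_{t-1}$;
- each $u_v'$ for which all leaves below $v0$ precede $t$;
- each $u_v$ for which all leaves below $v$ precede $t$.

Obtain $G^{(t)}$ from $G$ by replacing the undisclosed internal keys, and the gates $E_{t'}$ with $t'\ge t$, by zero. For $t<K$, call $x$ *safe* if $\|y_0-U_t\|>1/3$ and the coordinate $z_v$ or $z_v'$ of every undisclosed internal key is below $0.05$. The safe points form an open set.

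On this set $G=G^{(t)}$. To see this, go up the ancestors $v$ of $t$. The gates of $t$ and of all its ancestors vanish in both functions. If $t$ lies below $v0$, then (4) reduces to $G_{v0}+\pi_v$. If $t$ lies below $v1$, then the only undisclosed key outside the subtree of $v1$ that appears in (4) is $u_v$. Its term is multiplied by $E_{v1}=0$.

*Step 2: simulation.* Run the algorithm from state $0$, answering local calls with $G^{(t)}$ in place of $G$. Let the history $\mathcal H$ consist of the random seed, the measurements and the disclosed keys. Whenever $\|\mathbb E[U_t\mid\mathcal H]\|\ge1/4$, advance to state $t+1$ and repeat this test. Stop if $t=K$.

The *tested points* are the points of value or derivative calls, the points returned by proximal calls, and the output. Each is determined by the current history.

If every tested point is safe in its state, the simulation agrees with the real run. For a proximal call, the true and truncated proximal objectives are both strongly convex, and they agree near the minimizer of the truncated one. They therefore have the same minimizer.

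*Step 3: tested points are safe.* Every observation of $(U,Z_1,\dots,Z_n)$ is a linear functional chosen from the past. So, given $\mathcal H$, the array $U$ is Gaussian with covariance at most $I/D$. The undisclosed internal keys remain independent and uniform.

At a tested point, each undisclosed internal key violates safety with probability at most $e^{-D'/800}$, by the spherical cap bound. On $\mathcal G$, the inequality $\|y_0-U_t\|\le1/3$ implies $\langle U_t,y_0/\|y_0\|\rangle\ge1/2$. The latter event has conditional probability at most $e^{-D/32}$, because the conditional mean of $U_t$ has norm below $1/4$.

Let $C$ be the constant in (2). Since $K\le K_*\le1+L_1\Delta/\varepsilon^2$, we have $n,K\le e^{\sqrt{d/C}}$ and $D'\ge\sqrt{Cd}/16$. There are at most $e^{4\sqrt d}$ tested points. For large $C$, the probability that $\mathcal G$ holds and some tested point is unsafe is at most
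$$e^{4\sqrt d}\big(2Ke^{-D'/800}+e^{-D/32}\big)\le1/20 .$$

*Step 4: few keys are disclosed.* Let $\Psi\ge0$ be the relative entropy of the conditional law of the undisclosed entries of $U$ with respect to their prior. Initially $\Psi=0$, and local calls do not change it.

Orthogonalize each measurement against the earlier measurements of the same $W_i$. It is then either redundant, or equivalent to observing
$$\langle U,X\rangle+\tau\sqrt n\,\langle Z_i,X\rangle,\qquad\|X\|_F=1 .$$
Here $\langle Z_i,X\rangle\sim\mathcal N(0,1/D)$ is independent of $U$ and $\mathcal H$. The conditional expected increase of $\Psi$ is the mutual information between this observation and $U$. It is at most
$$\tfrac12\log\Big(1+\frac1{\tau^2n}\Big)\le\frac1{2\tau^2n}.$$

Now consider the disclosure of $U_t$. The prior is a product measure. By the chain rule, the conditional expected decrease of $\Psi$ equals the relative entropy of the conditional law of $U_t$ with respect to $\mathcal N(0,I/D)$. This is at least $\frac D2\|\mathbb E[U_t\mid\mathcal H]\|^2\ge D/32$.

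Summing over the at most $Q+K$ updates gives
$$\frac D{32}\,\mathbb E[t_{\rm final}]\le\frac Q{2\tau^2n}.$$
Hence $\Pr(t_{\rm final}=K)\le1/10$.

With probability at least $1-\frac1{20}-\frac1{20}-\frac1{10}>\frac34$, therefore, $\mathcal G$ holds, $u_{\rm root}$ is undisclosed, and the real output is safe. ∎

*Proof of Theorem 2.* Take $x_0=0$. For a length $\ell>0$, set
$$f_i(x)=16\varepsilon\ell\,\phi_i(x/\ell),\qquad\phi_i=-N_{W_i}-\tfrac M2\|\cdot\|^2,\qquad\psi(x)=16\varepsilon\ell\,\psi^0(x/\ell).$$
Then $F(x)=16\varepsilon\ell\,\Phi(x/\ell)$. By (3), $\kappa_1\ge D^{(k-1)(k-2)/2}\ge1$. Lemma 4 therefore gives constants $C_1,C_2$ such that, on $\mathcal G$,
$$F(0)-\inf F\le C_1\varepsilon\ell K,\qquad\mathrm{Lip}(\nabla^qf_i)\le C_2\sqrt n\,\varepsilon\,\ell^{-q}\kappa_q .$$

Let $K$ be the largest power of two not exceeding $c_3K_*$, where $c_3$ is a small constant. Suppose first that $c_3K_*\ge2$. Choose $\ell=\Delta/(C_1\varepsilon K)$, which gives Assumption 2. Assumption 1 will follow once we find $k$ and $R$ satisfying (3) and
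$$\kappa_q\le\Lambda_q:=\frac{L_q\ell^q}{C_2\sqrt n\,\varepsilon}=\frac1{C_2}\Big(\frac{K_q}{C_1K}\Big)^qd^{-q(q-1)/2}\qquad(1\le q\le p).\tag{7}$$

Let $\bar q$ be the largest $q\le p$ with $D^{q-1}\le K$. For $q\le\bar q$ and small $c_3$, we have $d^{q-1}\le K_*/2$. Hence $K_q\ge K_*/2\ge K/(2c_3)$. Decreasing $c_3$ if necessary gives
$$\Lambda_qD^{q(q-1)/2}\ge1\qquad(q\le\bar q).$$
Let $k$ minimize the left side over $q\le\bar q$. Set $R=\max\{D^{k-1},\Lambda_k/\Lambda_{k+1}\}$, omitting the second entry if $k=p$.

By (2), the ratios $\Lambda_q/\Lambda_{q+1}$ are nonincreasing in $q$. If $k>1$, minimality gives $\Lambda_{k-1}/\Lambda_k\ge D^{k-1}$. So the ratios are at least $R$ for $q<k$ and at most $R$ for $q\ge k$. It follows that $\Lambda_q\ge\Lambda_kR^{k-q}\ge\kappa_q$, which is (7).

The left inequality in (3) is immediate. For the right one there are three cases:

- If $k<\bar q$, minimality gives $R\le D^k$.
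- If $k=p$, then $R=D^{k-1}$.
- If $k=\bar q<p$, then $K<D^k$.

Each function query is one measurement, and each call to $\psi$ is one local call. Also $nDK\ge c\,ndK_*$. By Lemmas 6 and 7, with probability at least $3/4$ the instance is admissible and the output has $\|\nabla F\|>2\varepsilon$. Averaging over instances gives a fixed admissible instance with this property.

It remains to treat $c_3K_*<2$, where a lower bound of $c\,nd$ suffices. Let $U,Z_i\in\mathbb R^D$ be vectors with independent $\mathcal N(0,1/D)$ entries, and define $W_i$ and $\mathcal G$ as before. Use
$$\phi_i=-\langle W_i,y_0\rangle,\qquad\psi^0=\tfrac12\|y_0\|^2,\qquad\ell=\Delta/(C\varepsilon).$$
On $\mathcal G$ both assumptions hold, and $\|\nabla F\|\le2\varepsilon$ forces $\|y_0-U\|\le1/4$ in the unscaled variable. Steps 2–4 of Lemma 7 apply with the single leaf key $U$ and no tree function. They show that, with probability at least $3/4$, $\mathcal G$ holds and the output has $\|y_0-U\|>1/3$. ∎

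*Proof of Theorem 3.* Use the same scaling with $\psi=0$ and $\phi_i=H-G-N_{W_i}$. The objective is unchanged. A function query is now one measurement and one local call, so Lemmas 6 and 7 still apply. Only Assumption 1 has to be checked again.

Since $K_*\ge Cd^{p-1}$, we have $K\ge D^{p-1}$ and $\bar q=p$. If the selection above gives $k=p$, then $R=D^{p-1}$. Replacing $k$ by $p-1$ then preserves both (3) and every $\kappa_q$. So we may assume $k\le p-1$ and $R\le D^{p-1}$.

The derivatives of $H-G$ of orders $2,\dots,p+1$ are bounded by $CR^{k-1}$. For $1\le q\le p$,
$$\frac{R^{k-1}}{\kappa_q}=R^{q-1}D^{k(k-1)/2}\le D^{(p-1)(3p-4)/2}\le\sqrt n .$$
Thus $\|\nabla^{q+1}\phi_i\|\le C\sqrt n\,\kappa_q$, and the proof of Theorem 2 applies with a larger constant $C_2$. ∎
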